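\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Tg}{T_{\textnormal{gen}}}
\newcommand{\TV}{d_{\textnormal{TV}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
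\newtheorem{remark}[theorem]{Remark}

\title{Localization Criteria for Sampling with General Denoising Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sampling algorithm SLIPS is motivated by the observation process $\alpha(t)X+\sigma B_t$, which localizes on a sample $X$ of the target. For a non-linear denoising schedule $\alpha$, it simulates a different process with the same marginals, the Markovian projection. We ask whether this process is a Stochastic Localization at all. We prove that it is one for every target if and only if $\int \alpha(t)^{-2}\,dt<\infty$, which is strictly more than the observation process needs. For Gaussian mixtures, the same integral separates two extremes: if it is finite, only the exact initialization leads to the target, and if it is infinite, every initialization does. Without any regularity of the target, we determine how much a slow schedule can remember and which schedules forget their initialization for all targets. On the Sierpi\'nski gasket and on snowflake curves we find the exact critical schedule, which is set by the walk dimension.
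\end{abstract}

\section{Introduction}
Sampling from a probability measure $\pi$ on $\R^d$ is a basic task in Bayesian statistics, statistical physics and generative modeling. Two kinds of diffusions are used for it, and their paths behave in opposite ways. A Langevin diffusion keeps moving, and its law converges because it forgets where it was started. Simulated annealing relies on the same mechanism \cite{Haj88}, \cite{HKS89}. A Stochastic Localization instead settles on a single random point with law $\pi$ \cite{Eld13}, \cite{CE22}, \cite{Mon23}.

\medskip\noindent
The algorithm SLIPS of Grenioux, Noble, Gabri\'e and Durmus \cite{SLIPS} is designed to be of the second kind. It is built on the observation process $Y^\alpha_t=\alpha(t)X+\sigma B_t$, where $X\sim\pi$ and the user chooses the denoising schedule $\alpha$. Kellermann \cite{Kel26} proved a total variation (TV) guarantee for the standard schedule $\alpha(t)=t$. That work also explains why, for non-linear $\alpha$, the process $Y^\alpha$ does not solve the SDE that SLIPS discretizes, see also \cite{AXY25}. The SDE defines a second process $\widehat Y^\alpha$, the Markovian projection of $Y^\alpha$ in the sense of \cite{Gyo86}, \cite{BS13}.

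\medskip\noindent
The two processes have the same one-time marginals, which is all one needs if the initialization is exact. However, marginals do not tell the two kinds of behavior apart, and they do not say what becomes of an initialization error. This raises a question that, to our knowledge, has not been considered: \emph{is the process simulated by SLIPS a Stochastic Localization?}

\paragraph{Contributions.}
We show that $\widehat Y^\alpha$ localizes for every target if and only if $\int\alpha^{-2}<\infty$, and we determine the worst-case localization rate up to a factor two. The condition holds for the families of schedules proposed in \cite{SLIPS}, but it does not follow from the localization of $Y^\alpha$. For example, take $\alpha(t)=\sqrt{t\log t}$ and a positive continuous density $\pi$. Then $Y^\alpha_t/\alpha(t)$ converges almost surely, whereas $\widehat Y^\alpha_t/\alpha(t)$ accumulates at every point of $\R^d$ and its law tends to $\pi$ from every initialization. For general targets, we bound the features on which a slow schedule localizes in terms of the relaxed Dirichlet energy of $\pi$ and the gaps in its support. This identifies the schedules that forget their initialization for every target. Finally, we give two integral tests that involve only the standard localization and that match on classical fractals. All results concern the process in continuous time with the exact denoiser.

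\paragraph{Outline.}
Section \ref{sec:setup} introduces the two processes. Section \ref{sec:main} states the main results and describes their proofs. Section \ref{sec:critical} studies the critical schedule of a given target. Section \ref{sec:compare} compares the two processes and discusses related work, and Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

\paragraph{Notation.}
We write $\varphi_v$ for the centered Gaussian density with covariance $v\,\textnormal{I}_d$, and $G$ for a standard Gaussian vector independent of $X\sim\pi$. For $v>0$ we set
\[
\rho_v\coloneqq\pi*\varphi_v,\qquad s_v\coloneqq\nabla\log\rho_v,\qquad
\cE_v(F)\coloneqq\int\|\nabla F\|^2\rho_v\,dz .
\]
The support of $\pi$ is $S$, and $S^r$ is its open $r$-neighborhood, with $S^\infty=\R^d$. Constants $c,C>0$ may change from line to line and may depend on $d$ and $\pi$.

\section{The process simulated by SLIPS}\label{sec:setup}

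\subsection{Stochastic Localization}
Following Section 2.1 of \cite{Kel26}, we call a process $Y$ a Stochastic Localization of $X\sim\pi$ if it has two properties.
\begin{enumerate}
\item[(L1)] Almost surely, $\P(X\in\cdot\,|Y_t)$ converges weakly to $\delta_X$ as $t$ tends to the final time.
\item[(L2)] For each Borel set $A$, the process $\P(X\in A|Y_t)$ is a martingale.
\end{enumerate}
The basic example is $Y_t=tX+\sigma B_t$, where $B$ is a Brownian motion independent of $X$.

\subsection{General denoising schedules}
Fix $\sigma>0$ and $0<t_0<\Tg\leq\infty$. The law of $Y^\alpha_t/\alpha(t)$ is $\rho_{v(t)}$, where
\begin{align}\label{eq:v}
v(t)\coloneqq\frac{\sigma^2t}{\alpha(t)^2}
\end{align}
is proportional to the inverse signal-to-noise ratio (SNR). The following is assumed throughout.
\begin{assumption}
The target $\pi$ has a finite first moment. The schedule $\alpha:[t_0,\Tg)\to(0,\infty)$ is smooth, and $v(t)$ decreases to $0$ as $t\to\Tg$.
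\end{assumption}
With the denoiser $u^\alpha_t(y)=\E[X|Y^\alpha_t=y]$, the Markovian projection is the solution of
\begin{align}\label{eq:proj}
d\widehat Y^\alpha_t=\alpha'(t)\,u^\alpha_t(\widehat Y^\alpha_t)\,dt+\sigma\,d\bar B_t,
\qquad \textnormal{Law}(\widehat Y^\alpha_{t_0})=\textnormal{Law}(Y^\alpha_{t_0}).
\end{align}
This SDE is well posed from every initial law, and the solution of \eqref{eq:proj} has the marginals of $Y^\alpha$, see Appendix \ref{app:basic}.

\medskip\noindent
Our results depend on the schedule through two numbers. The first is the total time $\tau_\infty\coloneqq\tau(\Tg-)$ of the clock
\begin{align}\label{eq:tau}
\tau(t)\coloneqq\int_{t_0}^t\frac{\sigma^2}{\alpha(r)^2}\,dr=\int_{t_0}^tv(r)\,\frac{dr}{r}.
\end{align}
The second is the length
\begin{align}\label{eq:ell}
\ell_\alpha\coloneqq\inf\Big\{r>0:\int_{t_0}^{\Tg}e^{-r^2/(2v(t))}\,\frac{dt}{t}<\infty\Big\}\in[0,\infty].
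\end{align}
By Kolmogorov's integral test \cite[Section 4.12]{IM65}, $\ell_\alpha$ is the almost sure value of $\limsup_{t\to\Tg}\|Y^\alpha_t/\alpha(t)-X\|$. We use this only as an interpretation. It shows that the requirement $Y^\alpha_t/\alpha(t)\to X$ of \cite[Section 2.3]{Kel26} reads $\ell_\alpha=0$. Note that $\tau_\infty<\infty$ implies $\ell_\alpha=0$, but not conversely.

\subsection{The normalized process and score-based models}
We work with $Z_t\coloneqq\widehat Y^\alpha_t/\alpha(t)$, which has law $\rho_{v(t)}$. Tweedie's formula can be written as
\begin{align}\label{eq:tweedie}
s_v(X+\sqrt vG)=-v^{-1/2}\,\E[G\,|\,X+\sqrt vG],\qquad\textnormal{so that}\qquad\int\|s_v\|^2\rho_v\leq\frac dv .
\end{align}
It gives $u^\alpha_t(\alpha(t)z)=z+v(t)s_{v(t)}(z)$. Since $2v\alpha'/\alpha=\tau'+|v'|$, we obtain
\begin{align}\label{eq:Z}
dZ_t=\frac{\tau'(t)+|v'(t)|}{2}\,s_{v(t)}(Z_t)\,dt+\sqrt{\tau'(t)}\,d\bar B_t .
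\end{align}
Thus $Z$ is the probability flow of a score-based generative model, combined with a Langevin diffusion for $\rho_{v(t)}$ that runs with the clock $\tau$. This family of SDEs is well known in generative modeling \cite{KAAL22}. The standard schedule corresponds to $\tau'=|v'|$.

\section{Localization criteria}\label{sec:main}
Given a time $t_1\in[t_0,\Tg)$ and a probability measure $\nu$, we write $\nu_t$ for the law at time $t$ of the solution of \eqref{eq:Z} started from $\nu$ at time $t_1$. The letter $Z$ always denotes the exactly initialized solution. All limits in $t$ are taken as $t\to\Tg$.

\begin{definition}
The pair $(\alpha,\pi)$ \emph{localizes} if $Z_t$ converges in probability. It \emph{forgets} if $\TV(\nu_t,\rho_{v(t)})\to0$ for all $t_1$ and $\nu$.
\end{definition}

Between these extremes, some features of $Z_t$ settle and others do not. For a bounded Lipschitz function $\phi$, set
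\[
\omega(\phi)\coloneqq\limsup_{t,t'\to\Tg}\|\phi(Z_t)-\phi(Z_{t'})\|_{L^2}.
\]
This seminorm is at most $2\|\phi\|_{L^2(\pi)}$, so it extends continuously to $L^2(\pi)$. We call the closed subspace
\[
\cM_\alpha\coloneqq\{f\in L^2(\pi):\omega(f)=0\}
\]
the \emph{memory} of the schedule. The next Lemma connects these notions with (L1), (L2) and sampling.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] The pair $(\alpha,\pi)$ localizes if and only if $\cM_\alpha=L^2(\pi)$. In that case, $\widehat Y^\alpha$ is a Stochastic Localization of $\widehat X\coloneqq\lim Z_t\sim\pi$.
\item[(ii)] If $(\alpha,\pi)$ forgets, then $\widehat Y^\alpha$ has a trivial tail $\sigma$-algebra, and \textnormal{(L1)} fails for every non-constant random variable.
\item[(iii)] If $\cM_\alpha$ contains a non-constant function, then for some $t_1$ and $\nu$ the laws $\nu_t$ do not converge weakly to $\pi$. In particular, $(\alpha,\pi)$ does not forget.
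\end{enumerate}
\end{lemma}

\subsection{Main results}
Our first result answers the question from the introduction.

\begin{theorem}\label{thm:loc}
For a schedule $\alpha$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\int_{t_0}^{\Tg}\alpha(t)^{-2}\,dt<\infty$, that is, $\tau_\infty<\infty$.
\item[(b)] The pair $(\alpha,\pi)$ localizes for every target $\pi$.
\item[(c)] The pair $(\alpha,\pi)$ localizes for some target with a weakly differentiable density and $\|\nabla\log\pi\|_{L^2(\pi)}<\infty$.
\end{enumerate}
In that case, for every target, $Z_t\to\widehat X$ almost surely, and every convex $\Psi:\R^d\to[0,\infty)$ fulfills
\begin{align}\label{eq:rate}
\E\,\Psi(\widehat X-Z_t)\leq\E\,\Psi(R_tG),\qquad R_t\coloneqq\sqrt{v(t)}+\sqrt{\tau_\infty-\tau(t)} .
\end{align}
\end{theorem}

\begin{remark}
In particular, $\|\widehat X-Z_t\|_{L^2}\leq\sqrt d\,R_t$, while the rate for $Y^\alpha$ is $\sqrt{d\,v(t)}$. The bound is sharp up to a factor two for every schedule. Indeed, a Dirac target gives $\sqrt{d\,v(t)}$. For $\pi=\varphi_a$, the integrated drift in \eqref{eq:Z} is $O(a^{-1/2})$ in $L^2$, so the limit $a\to\infty$ gives $\sqrt{d(\tau_\infty-\tau(t))}$. Condition (a) holds whenever $\Tg<\infty$ or the SNR grows like a power of $t$.
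\end{remark}

The guarantee of \cite[Theorem 3.2]{Kel26} contains the initialization error as an additive term. Whether this error survives is decided by the same integral.

\begin{theorem}\label{thm:init}
\begin{enumerate}
\item[(i)] Let $\tau_\infty=\infty$, and let $\pi$ have a density that is bounded away from zero on compact sets. Then $(\alpha,\pi)$ forgets, and $\TV(\nu_t,\pi)\to0$ for all $t_1$ and $\nu$. Almost surely, every point of $\R^d$ is an accumulation point of $Z_t$.
\item[(ii)] Let $\tau_\infty<\infty$, and let $\pi=\mu*\varphi_a$ with $a>0$ and $\mu$ compactly supported. Then for each $t_1$ the weak limit $\nu_\infty=\lim\nu_t$ exists, and the map $\nu\mapsto\nu_\infty$ is injective. In particular, $\nu_\infty=\pi$ only for $\nu=\rho_{v(t_1)}$.
\end{enumerate}
\end{theorem}

Both parts apply to finite Gaussian mixtures with a common isotropic covariance. For such a target, either every initialization leads to $\pi$ or exactly one does.

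\medskip\noindent
We now turn to arbitrary targets. Let $\cN_\pi$ be the closed subspace of those $f\in L^2(\pi)$ for which there are smooth functions $F_n$, each bounded with bounded gradient, such that
\[
\|F_n-f\|_{L^2(\pi)}\to0\qquad\textnormal{and}\qquad\int\|\nabla F_n\|^2\,d\pi\to0 .
\]
This is the kernel of the relaxed Dirichlet energy of $\pi$ in the sense of \cite{BBS97}. For $r\in(0,\infty]$, let $\cK_r\subset L^2(\pi)$ consist of the functions that are constant on each connected component of $S^r$.

\begin{theorem}\label{thm:memory}
Let $\pi$ be any target.
\begin{enumerate}
\item[(i)] If $\tau_\infty=\infty$, then $\cM_\alpha\subset\cN_\pi$. Equality holds for some schedule with $\tau_\infty=\infty$ and $\ell_\alpha=0$.
\item[(ii)] We have $\cK_r\subset\cM_\alpha$ for all $r>\ell_\alpha$.
\item[(iii)] If $\ell_\alpha>0$, then $\cM_\alpha\subset\cK_{\ell_\alpha}$. If moreover $S^{\ell_\alpha}$ is connected, then $(\alpha,\pi)$ forgets.
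\end{enumerate}
\end{theorem}

For compact $S$, the spaces $\cK_r$ change only at a discrete set of radii $r\in(0,\infty)$. For all other positive values of $\ell_\alpha$ we get $\cM_\alpha=\cK_{\ell_\alpha}$. The process then settles on a component of $S^{\ell_\alpha}$ and on nothing finer. The Theorem also yields three exact characterizations.

\begin{corollary}\label{cor:iff}
\begin{enumerate}
\item[(i)] A schedule forgets for every target if and only if $\ell_\alpha=\infty$.
\item[(ii)] For a given target, some schedule with $\ell_\alpha=0$ forgets if and only if $S^r$ is connected for all $r>0$.
\item[(iii)] For a given target, some schedule with $\tau_\infty=\infty$ localizes if and only if $\cN_\pi=L^2(\pi)$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:cantor}
If $S$ is compact and totally disconnected, the union of the spaces $\cK_r$ is dense in $L^2(\pi)$. Hence every schedule with $\ell_\alpha=0$ localizes. This applies to the uniform measure on a Cantor set of positive Lebesgue measure. So in Theorem \ref{thm:loc}(c), finite Fisher information cannot be weakened to absolute continuity.
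\end{remark}

\subsection{Proof strategy}
For the standard schedule, localization rests on the fact that posterior expectations are martingales. This is lost for non-linear $\alpha$, see \cite[Remark 3.8]{Kel26}. A direct estimate of the drift in \eqref{eq:Z} does not suffice either, since by \eqref{eq:tweedie} it would require $\int v^{-1/2}\,d\tau<\infty$.

\medskip\noindent
Instead, we apply It\^o's formula to $Z$ and to its time reversal and subtract the results, which cancels the Langevin part of the drift. This device is due to Lyons and Zheng \cite{LZ88}, see also \cite{Zhe85}.

\begin{lemma}\label{lem:LZ}
On any interval $[a,b]\subset[t_0,\Tg)$, both $Z$ and its time reversal are driven by Brownian motions run with the clock $\tau$. For smooth $F$ and $a\leq t\leq t'\leq b$, let $M_{t,t'}$ and $\overleftarrow M_{t,t'}$ be the It\^o integrals of $\nabla F(Z)$ over $[t,t']$ against these two Brownian motions. Then
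\begin{align}\label{eq:LZ}
F(Z_{t'})-F(Z_t)=\frac12M_{t,t'}-\frac12\overleftarrow M_{t,t'}
+\frac12\int_t^{t'}\langle s_{v(r)},\nabla F\rangle(Z_r)\,|v'(r)|\,dr .
\end{align}
\end{lemma}

Hence a feature is remembered if it can be approximated, in a sufficiently stable way, by functions whose energy is integrable against $d\tau$. Conversely, the process itself supplies approximations of integrable energy for everything it remembers. This is the content of the following standard dissipation identity.

\begin{lemma}\label{lem:energy}
Let $h$ be bounded and measurable, let $t_1\in[t_0,\Tg)$, and define $h_t$ for $t\geq t_1$ by $h_t(Z_t)=\E[h(Z_{t_1})|Z_t]$. Then $h_t(z)$ is smooth on $(t_1,\Tg)\times\R^d$ and bounded by $\|h\|_\infty$, and for $t_1<t<t'$
\begin{align}\label{eq:energy}
\Var_{\rho_{v(t)}}(h_t)-\Var_{\rho_{v(t')}}(h_{t'})
=\int_t^{t'}\cE_{v(r)}(h_r)\,d\tau(r)=\int_t^{t'}v(r)\,\cE_{v(r)}(h_r)\,\frac{dr}{r} .
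\end{align}
If $\liminf_t\Var_{\rho_{v(t)}}(h_t)=0$ for all $h$ and $t_1$, then $(\alpha,\pi)$ forgets.
\end{lemma}

Since $h_t$ is bounded, we can discard sets of small mass. This is why the main results need no global functional inequality for $\pi$.

\section{Critical choice of denoising schedule}\label{sec:critical}
If $\tau_\infty=\infty$ and $\ell_\alpha=0$, a Gaussian target forgets and a Cantor target localizes. In this range, the outcome therefore depends on the geometry of $\pi$. We measure the geometry by the speed at which the \emph{standard} observation process localizes. For $f\in L^2(\pi)$ and $\pi$ not a Dirac mass, set
\[
m_f(v)\coloneqq\E\big[\Var(f(X)\,|\,X+\sqrt vG)\big],\qquad
\Gamma(v)\coloneqq\inf_{f\textnormal{ non-constant}}\frac{m_f(v)}{\Var_\pi(f)} .
\]
The number $\Gamma(v)$ is the spectral gap of the proximal sampler with step size $v$ \cite{LST21}, \cite{CE22}.

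\begin{theorem}\label{thm:test}
\begin{enumerate}
\item[(i)] If $\int_{t_0}^{\Tg}m_f(\lambda v(t))\,\frac{dt}t<\infty$ for some $\lambda>1$, then $f\in\cM_\alpha$.
\item[(ii)] If $\int_{t_0}^{\Tg}\Gamma(v(t))\,\frac{dt}t=\infty$, then $(\alpha,\pi)$ forgets.
\end{enumerate}
\end{theorem}

Heuristically, $\widehat Y^\alpha$ performs one step of the proximal sampler per unit of $\log t$. The two tests match if a dense set of functions attains the order of $\Gamma$ at all scales, as in the following examples.

\begin{corollary}\label{cor:fractal}
Consider one of the following targets.
\begin{enumerate}
\item[(a)] $\pi$ is the image of Lebesgue measure under a curve $\zeta:[0,1]\to\R^d$ with $\|\zeta(x)-\zeta(y)\|\asymp|x-y|^{1/D}$, where $D\geq1$. Set $\beta=D$.
\item[(b)] $\pi$ is the uniform measure on the Sierpi\'nski gasket. Set $\beta=\log5/\log4$.
\end{enumerate}
Then $(\alpha,\pi)$ localizes if $\int_{t_0}^{\Tg}v(t)^\beta\,\frac{dt}t<\infty$, and it forgets otherwise.
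\end{corollary}

\begin{remark}
In both cases $2\beta$ is the walk dimension: the Brownian motion on the support needs time $r^{2\beta}$ to travel a distance $r$, see \cite{BP88} for the gasket. For $\beta=1$ we recover the condition $\tau_\infty<\infty$.
\end{remark}

\section{Observation process vs.\ Markovian projection}\label{sec:compare}
Table \ref{tab} compares the two processes for $\alpha(t)=\sqrt{t(\log t)^\gamma}$, where $\gamma>0$ and $t_0>1$. The behavior of $Y^\alpha$ does not depend on the target. The behavior of $\widehat Y^\alpha$ follows from Theorem \ref{thm:loc}, Corollary \ref{cor:fractal} and Remark \ref{rem:cantor}.

\begin{table}[ht]
\centering
\caption{Exact range of $\gamma$ for which the process localizes.}\label{tab}
\begin{tabular}{lcc}
\toprule
\textbf{Target} & $Y^\alpha$ & $\widehat Y^\alpha$\\
\midrule
Finite Fisher information & $\gamma>0$ & $\gamma>1$\\
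Sierpi\'nski gasket & $\gamma>0$ & $\gamma>\log4/\log5$\\
Koch curve & $\gamma>0$ & $\gamma>\log3/\log4$\\
Compact, totally disconnected support & $\gamma>0$ & $\gamma>0$\\
\bottomrule
\end{tabular}
\end{table}

\noindent
Earlier work on the family \eqref{eq:Z} focuses on the law at a fixed final time. That the Langevin part corrects earlier errors is observed in \cite{KAAL22}. The closest quantitative results we know are in \cite{SRV25}, where the decay of the initialization error is bounded using log-Sobolev inequalities and Lipschitz scores. Bounds of this type, like our Theorem \ref{thm:test}(ii), are sufficient conditions for forgetting. Theorems \ref{thm:loc}, \ref{thm:init} and \ref{thm:memory} give necessary and sufficient conditions. The strength of the noise also governs a trade-off between the number of score queries and the robustness to score errors \cite{CCC26}, which we do not study.

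\medskip\noindent
Parts (ii) and (iii) of Theorem \ref{thm:memory} are analogues of the critical cooling schedules for simulated annealing \cite{Haj88}, \cite{HKS89}. There one anneals along Gibbs measures, and the critical constant is an energy barrier. Here one anneals along Gaussian convolutions, as in \cite{SE19}, and the critical constant is the width of a gap in the support.

\section{Conclusion}\label{sec:conclusion}
The process simulated by SLIPS is a Stochastic Localization for all targets exactly when $\int\alpha^{-2}<\infty$. For slower schedules and positive continuous densities it is an annealing scheme, which has no limit point and needs no initialization. Two questions remain open. We have no single necessary and sufficient condition for an arbitrary pair $(\alpha,\pi)$ with $\tau_\infty=\infty$ and $\ell_\alpha=0$. We also make no claim about the computational cost of forgetting, which we expect to be large for well separated modes.

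\newpage
\appendix

\section*{Organization of the Appendix}
Appendix \ref{app:main} proves the main results of Section \ref{sec:main}, together with Lemmas \ref{lem:LZ} and \ref{lem:energy}. Appendix \ref{app:critical} proves the results of Section \ref{sec:critical}. Appendix \ref{app:basic} treats the well-posedness of \eqref{eq:proj} and proves Lemma \ref{lem:basic}.

\section{Proofs of the main results}\label{app:main}
We use three supplementary Lemmas, which are proved in Appendix \ref{app:supp}. The first gives a sufficient condition for membership in $\cM_\alpha$, the second gives a necessary one, and the third is a local Poincar\'e inequality.

\begin{lemma}\label{lem:suff}
Let $f\in L^2(\pi)$. Suppose there are times $t_n\uparrow\Tg$, smooth functions $F_n$, and numbers $\varepsilon_n,e_n\geq0$ such that
\begin{align}\label{eq:suff1}
\|F_n(X+\sqrt vG)-f(X)\|_{L^2}\leq\varepsilon_n\quad\textnormal{and}\quad\cE_v(F_n)\leq e_n
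\qquad\textnormal{for all }0<v\leq v(t_n),
\end{align}
and
\begin{align}\label{eq:suff2}
\sum_n\Big(\varepsilon_n+\sqrt{e_nv(t_n)}+e_n\big(\tau(t_{n+1})-\tau(t_n)\big)\Big)<\infty .
\end{align}
Then $f\in\cM_\alpha$.
\end{lemma}

\begin{lemma}\label{lem:nec}
Let $f\in\cM_\alpha$ and $\varepsilon>0$. Then there are $h$ and $t_1$ as in Lemma \ref{lem:energy} with
\[
\limsup_t\big\|h_t\big(X+\sqrt{v(t)}\,G\big)-f(X)\big\|_{L^2}\leq\varepsilon .
\]
\end{lemma}

\begin{lemma}\label{lem:poincare}
Let $r\in(0,\infty]$, and let $Q\subset S$ be a compact subset of one component of $S^r$. There are $r'\in(0,r)$ and a function $\delta(v)\to0$ such that, for all small $v$ and all bounded smooth $h$,
\[
\min_{|c|\leq\|h\|_\infty}\E\big[(h(X+\sqrt vG)-c)^2\,\mathbf 1_Q(X)\big]
\leq e^{r'^2/(2v)}\,v\,\cE_v(h)+\delta(v)\|h\|_\infty^2 .
\]
\end{lemma}

\subsection{Proofs of Theorems \ref{thm:loc}, \ref{thm:init}, \ref{thm:memory} and Corollary \ref{cor:iff}}

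\begin{proof}[Proof of Theorem \ref{thm:loc}]
Assume (a), and apply Lemma \ref{lem:LZ} on $[t,t']$ to the coordinate functions. For $r\in[t,t']$ we obtain
\begin{align}\label{eq:increment}
Z_r-Z_t=\frac12W_r+\frac12W'_r+\frac12\int_t^rs_{v(q)}(Z_q)\,|v'(q)|\,dq ,
\end{align}
where each of $W$ and $W'$ has the law of a Brownian motion evaluated at $\tau(r)-\tau(t)$. Doob's inequality and \eqref{eq:tweedie} give
\[
\E\sup_{t\leq r\leq t'}\|Z_r-Z_t\|\leq2\sqrt{d(\tau_\infty-\tau(t))}+\sqrt{d\,v(t)} .
\]
Let $t'\to\Tg$ and then $t\to\Tg$. It follows that $Z$ converges almost surely, which proves (b).

To prove \eqref{eq:rate}, take $r=t'$ in \eqref{eq:increment} and set $\theta=\tau(t')-\tau(t)$. Let $\xi$ be any of the vectors $W_{t'}/\sqrt\theta$, $W'_{t'}/\sqrt\theta$ and $\sqrt{v(q)}\,s_{v(q)}(Z_q)$. Then $\E\Psi(R\xi)\leq\E\Psi(RG)$ for all $R\geq0$, in the last case by \eqref{eq:tweedie} and Jensen's inequality. The increment $Z_{t'}-Z_t$ is a combination of these vectors with deterministic non-negative weights of total mass
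\[
R=\sqrt\theta+\sqrt{v(t)}-\sqrt{v(t')}\leq R_t .
\]
By convexity, $\E\Psi(Z_{t'}-Z_t)\leq\E\Psi(RG)\leq\E\Psi(R_tG)$. Fatou's Lemma gives \eqref{eq:rate}.

Clearly (b) implies (c). Finally, let $\pi$ be as in (c) and set $g=\partial_1\log\pi\in L^2(\pi)$. We have $g\neq0$, since a probability density cannot be constant in $x_1$. If $F$ is smooth and bounded with bounded gradient, then $\int Fg\,d\pi=-\int\partial_1F\,d\pi$. Hence $g$ is orthogonal to $\cN_\pi$, and $\cN_\pi\neq L^2(\pi)=\cM_\alpha$. By Theorem \ref{thm:memory}(i), whose proof does not use the present Theorem, we conclude that $\tau_\infty<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:init}]
(i) Let $h_t$ be as in Lemma \ref{lem:energy}. Since $\tau_\infty=\infty$, \eqref{eq:energy} yields times $t_n\to\Tg$ with $\cE_{v(t_n)}(h_{t_n})\to0$. Fix a ball $U$. We have $\rho_v\geq c$ on $U$ uniformly in $v\leq1$. By the Poincar\'e inequality on $U$, we thus have $h_{t_n}-c_n\to0$ in $L^2(U,dz)$, where $c_n$ is the mean of $h_{t_n}$ over $U$. These functions are uniformly bounded and $\rho_v\to\pi$ in $L^1$, so
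\[
\limsup_n\Var_{\rho_{v(t_n)}}(h_{t_n})\leq4\|h\|_\infty^2\,\pi(U^c).
\]
As $U$ is arbitrary, $(\alpha,\pi)$ forgets, and hence $\TV(\nu_t,\pi)\to0$. The event that $Z$ visits a given open ball $U$ at times arbitrarily close to $\Tg$ is a tail event of probability at least $\pi(U)>0$. By Lemma \ref{lem:basic}(ii) it has probability one. It remains to intersect over a countable base of balls.

\medskip\noindent
(ii) We use the logarithmic convexity method for backward uniqueness \cite{AN67}. Set $\kappa=\tau'+|v'|$, which is integrable on $[t_1,\Tg)$. We have $s_v(z)=(\bar x_v(z)-z)/(a+v)$, where $\bar x_v(z)$ is the mean of the probability measure proportional to $\varphi_{a+v}(z-x)\,\mu(dx)$. Since $\mu$ has compact support, $\bar x_v$ and each of its derivatives are bounded, uniformly in $v$. We remove the linear drift by multiplying the solution of \eqref{eq:Z} by
\[
\Lambda(t)=\exp\int_{t_1}^t\frac{\kappa(r)}{2(a+v(r))}\,dr ,
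\]
which increases to a finite limit. The rescaled process solves
\[
d\tilde Z_t=\kappa\,b_t(\tilde Z_t)\,dt+\Lambda\sqrt{\tau'}\,d\bar B_t ,
\]
where $b_t$ and each of its spatial derivatives are bounded uniformly in $t$. Hence it converges almost surely from every initial law. This proves that $\nu_\infty$ exists.

Let $w_t$ be the difference of the laws of $\tilde Z_t$ for two distinct initial laws. By the Gaussian bounds for the fundamental solution and its derivatives \cite[Chapter 9]{Fri64}, $t\mapsto w_t$ is continuously differentiable on $(t_1,\Tg)$ with values in every Sobolev space $H^k$. It solves
\[
\partial_tw=\tfrac12\Lambda^2\tau'\Delta w-\kappa\dv(bw).
\]
By weak continuity, $w_{t_2}\neq0$ for some $t_2>t_1$. Set $I=\|w\|_2^2$ and $J=\|\nabla w\|_2^2$, with norms taken in $L^2(dz)$. Integration by parts gives
\[
|I'+\Lambda^2\tau'J|\leq C\kappa I,\qquad
\big|J'+\Lambda^2\tau'\|\Delta w\|_2^2\big|\leq C\kappa(I+J).
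\]
For the second bound we used $2\int\langle\nabla w,(\nabla^2w)\,b\rangle=-\int\dv(b)\,\|\nabla w\|^2$. Since $J^2\leq I\|\Delta w\|_2^2$, the quotient $N=J/I$ fulfills $N'\leq C\kappa(1+N)$ as long as $I>0$. So $N$ stays bounded, and therefore $|(\log I)'|\leq C\kappa$. We conclude that $c\leq I\leq C$ and $J\leq C$ on $[t_2,\Tg)$.

Suppose that the two limit laws agree. Then $w_t\to0$ as distributions, and so in $L^2_{\textnormal{loc}}$ by Rellich's Theorem. Both families of laws are tight, so $w_t\to0$ in $L^1$. Nash's inequality $\|w\|_2^{1+2/d}\leq C\|\nabla w\|_2\|w\|_1^{2/d}$ now gives $I\to0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:memory}]
(i) Let $f\in\cM_\alpha$ and $\varepsilon>0$, and take $h_t$ from Lemma \ref{lem:nec}. By \eqref{eq:energy} and $\tau_\infty=\infty$, there is a time $t$ such that, with $v=v(t)$,
\[
\cE_v(h_t)\leq\varepsilon\qquad\textnormal{and}\qquad\|h_t(X+\sqrt vG)-f(X)\|_{L^2}\leq2\varepsilon .
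\]
The function $F=h_t*\varphi_v$ is smooth and bounded with bounded gradient. For $\pi$-almost every $x$, the vector $\nabla h_t(x+\sqrt vG)$ is square integrable, and Gaussian integration by parts shows that its mean is $\nabla F(x)$. By Jensen's inequality, $\int\|\nabla F\|^2d\pi\leq\varepsilon$ and $\|F-f\|_{L^2(\pi)}\leq2\varepsilon$. Hence $f\in\cN_\pi$.

To attain equality, let $(f^j)_{j\geq1}$ be dense in $\cN_\pi$. Choose smooth $F^j_n$, bounded with bounded gradient, such that $\|F_n^j-f^j\|_{L^2(\pi)}<2^{-n}$ and $\int\|\nabla F_n^j\|^2d\pi<4^{-n}$. By dominated convergence, there is $v_n\in(0,2^{-n}]$ such that the two inequalities in \eqref{eq:suff1} hold with $\varepsilon_n=2^{-n}$ and $e_n=4^{-n}$ for all $v\leq v_n$ and $j\leq n$. Take a smooth decreasing $V:[0,\infty)\to(0,1]$ with $V(n)\leq v_n$ for $n\geq1$, and define a schedule on $[t_0,\infty)$ by
\[
t(\theta)=t_0\exp\int_0^\theta\frac{dq}{V(q)},\qquad\alpha(t(\theta))=\sigma\sqrt{t(\theta)/V(\theta)} .
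\]
Then $v(t(\theta))=V(\theta)$ and $\tau(t(\theta))=\theta$, so $\tau_\infty=\infty$. The integral in \eqref{eq:ell} equals $\int V^{-1}e^{-r^2/(2V)}\,d\theta\leq C_r\int V\,d\theta<\infty$, so $\ell_\alpha=0$. Lemma \ref{lem:suff} with the times $t(n)$, $n\geq j$, gives $f^j\in\cM_\alpha$. Since $\cM_\alpha$ is closed, it contains $\cN_\pi$.

\medskip\noindent
(ii) Constants belong to $\cM_\alpha$, so let $\ell_\alpha<r<\infty$ and let $f$ be the indicator of a component of $S^r$. We have $f(X+\sqrt vG)=f(X)$ unless $\sqrt v\|G\|\geq r$. Choose $\lambda>1$ and $r'$ with $\ell_\alpha<r'<r/\sqrt\lambda$. Then
\[
m_f(\lambda v)\leq\P\big(\lambda v\|G\|^2\geq r^2\big)\leq Ce^{-r'^2/(2v)} ,
\]
and Theorem \ref{thm:test}(i) gives $f\in\cM_\alpha$. These indicators span a dense subspace of $\cK_r$.

\medskip\noindent
(iii) Let $Q\subset S$ be a compact subset of one component of $S^{\ell_\alpha}$, and take $r'<\ell_\alpha$ from Lemma \ref{lem:poincare}. Let $h_t$ be as in Lemma \ref{lem:energy}. The integral in \eqref{eq:energy} is bounded, whereas $\int e^{-r'^2/(2v)}\,dt/t=\infty$. Hence $e^{r'^2/(2v)}v\,\cE_v(h_t)\to0$ along some sequence $t_n\to\Tg$. So there are constants $|c_n|\leq\|h\|_\infty$ with
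\begin{align}\label{eq:flat}
\E\Big[\big(h_{t_n}(X+\sqrt{v(t_n)}\,G)-c_n\big)^2\,\mathbf 1_Q(X)\Big]\to0 .
\end{align}
If $f\in\cM_\alpha$, then \eqref{eq:flat} and Lemma \ref{lem:nec} give $\inf_c\|(f-c)\mathbf 1_Q\|_{L^2(\pi)}\leq\varepsilon$ for every $\varepsilon>0$. Thus $f$ is $\pi$-almost everywhere constant on $Q$. Exhausting each component by such sets, we find $f\in\cK_{\ell_\alpha}$. If $S^{\ell_\alpha}$ is connected, then $Q$ can be any compact subset of $S$, and \eqref{eq:flat} gives $\liminf_t\Var_{\rho_{v(t)}}(h_t)\leq4\|h\|_\infty^2\pi(Q^c)$. The right hand side is arbitrarily small, so $(\alpha,\pi)$ forgets.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
(i) If $\ell_\alpha=\infty$, apply Theorem \ref{thm:memory}(iii). Otherwise, take a target with two atoms at distance greater than $2\ell_\alpha$. It does not forget, by Theorem \ref{thm:memory}(ii) and Lemma \ref{lem:basic}(iii).

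(ii) If some $S^r$ is disconnected, then $\cK_r$ contains a non-constant function, and the same argument shows that no schedule with $\ell_\alpha=0$ forgets. Conversely, let all $S^r$ be connected. For $j\geq1$, apply Lemma \ref{lem:poincare} with $r=j^{-1/2}$ and $\pi(Q)\geq1-1/j$. This yields $v_j>0$ with
\begin{align}\label{eq:weakP}
\Var_{\rho_v}(h)\leq e^{1/(2jv)}\,v\,\cE_v(h)+\frac5j\|h\|_\infty^2\qquad\textnormal{for }v\leq v_j .
\end{align}
We may assume $v_{j+1}<v_j/2$. Choose a smooth positive function $\psi$ on $(0,v_1]$ with
\[
\int_{v_j/2}^{v_j}\psi\geq e^{1/(jv_j)}\qquad\textnormal{and}\qquad\int_{v_{j+1}}^{v_j}\psi\leq2e^{1/(jv_j)} ,
\]
and define a schedule by $\log(t/t_0)=\int_{v(t)}^{v_1}\psi$ and \eqref{eq:v}. For each $r>0$, the integral in \eqref{eq:ell} is at most $2\sum_j\exp\big((1/j-r^2/2)/v_j\big)<\infty$. Hence $\ell_\alpha=0$. Let $\eta_j$ be the contribution to \eqref{eq:energy} of the times with $v(t)\in[v_j/2,v_j]$, so that $\eta_j\to0$. For large $j$, at one of these times we have $v\,\cE_v(h_t)\leq\eta_je^{-1/(jv_j)}$. At that time, \eqref{eq:weakP} bounds the variance of $h_t$ by $\eta_j+5\|h\|_\infty^2/j$. So $(\alpha,\pi)$ forgets.

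(iii) This follows from Theorem \ref{thm:memory}(i) and Lemma \ref{lem:basic}(i).
\end{proof}

\subsection{Proofs of Lemmas \ref{lem:LZ} and \ref{lem:energy}}
We use time reversal under a finite entropy condition \cite{Fol86}, \cite{CCGL23}, in the following form. Let a Markov process solve $d\xi_\theta=b_\theta(\xi_\theta)\,d\theta+dW_\theta$ on a compact interval. Assume that its initial law has a bounded density and a finite first moment, and that $\E\int\|b_\theta(\xi_\theta)\|^2d\theta<\infty$. Then the reversed process solves, in its own filtration, an SDE of the same form with drift $-b_\theta+\nabla\log q_\theta$, where $q_\theta$ is the density of $\xi_\theta$.

\begin{proof}[Proof of Lemma \ref{lem:LZ}]
In the time variable $\theta=\tau(t)$, the process $Z$ has drift $\frac12(1+|v'|/\tau')\,s_v$. The ratio $|v'|/\tau'$ is bounded on $[a,b]$, so the above result applies by \eqref{eq:tweedie}. The reversed drift is $\frac12(1-|v'|/\tau')\,s_v$. Write $L=\Delta+\langle s_v,\nabla\rangle$. It\^o's formula in the two directions of time gives
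\begin{align*}
F(Z_{t'})-F(Z_t)&=M_{t,t'}+\frac12\int_t^{t'}\big(\tau'LF+|v'|\langle s_v,\nabla F\rangle\big)(Z_r)\,dr ,\\
F(Z_t)-F(Z_{t'})&=\overleftarrow M_{t,t'}+\frac12\int_t^{t'}\big(\tau'LF-|v'|\langle s_v,\nabla F\rangle\big)(Z_r)\,dr .
\end{align*}
Half the difference of these identities is \eqref{eq:LZ}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:energy}]
The signed measures $\E[h(Z_{t_1})\mathbf 1_{Z_t\in\cdot}]$ have densities $h_t\rho_{v(t)}$. They are weakly continuous in $t$ and solve the Fokker--Planck equation of \eqref{eq:Z} in the sense of distributions. This equation is parabolic with smooth coefficients, so $h_t$ is smooth for $t>t_1$. By the Markov property,
\[
h_t(Z_t)=\E\big[h(Z_{t_1})\,\big|\,(Z_r)_{r\geq t}\big],
\]
which is a bounded continuous martingale in reversed time. Its quadratic variation does not depend on the direction of time, and by It\^o's formula it equals $\int\|\nabla h_r(Z_r)\|^2\,d\tau(r)$. Taking expectations gives \eqref{eq:energy}.

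The variance is thus non-increasing, so under the last hypothesis it tends to zero for all bounded $h$. Since conditional expectation is a contraction in $L^1$, we get $\E|h_t(Z_t)-\E h(Z_{t_1})|\to0$ for all $h\in L^1(\rho_{v(t_1)})$. This is the required TV convergence for initial laws with a density. An arbitrary initial law has a density at every later time, again by parabolic regularity.
\end{proof}

\subsection{Proofs of the supplementary Lemmas}\label{app:supp}

\begin{proof}[Proof of Lemma \ref{lem:suff}]
Set $\Phi_t=F_n(Z_t)$ for $t\in[t_n,t_{n+1})$. Given $t_N\leq t<t'$, apply Lemma \ref{lem:LZ} with $[a,b]=[t,t']$ on each of the pieces cut out by the times $t_n$, and sum. The forward integrals add up to a single It\^o integral, and so do the backward integrals. We bound both by It\^o's isometry. By Cauchy--Schwarz and \eqref{eq:tweedie}, the last term of \eqref{eq:LZ} has $L^1$ norm at most $\sqrt{d\,e_nv(t_n)}$ on the $n$-th piece. By \eqref{eq:suff1}, the jump of $\Phi$ at $t_{n+1}$ has $L^2$ norm at most $\varepsilon_n+\varepsilon_{n+1}$. Altogether,
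\[
\E|\Phi_{t'}-\Phi_t|\leq\Big(\sum_{n\geq N}e_n\big(\tau(t_{n+1})-\tau(t_n)\big)\Big)^{1/2}
+\sum_{n\geq N}\Big(\sqrt{d\,e_nv(t_n)}+2\varepsilon_n\Big).
\]
By \eqref{eq:suff2}, $\Phi_t$ converges in $L^1$. The variable $\Phi_t$ has the law of $F_n(X+\sqrt{v(t)}\,G)$, which converges to $f(X)$ in $L^2$. Hence $\Phi_t^2$ is uniformly integrable along every sequence $t\to\Tg$, and $\Phi_t$ converges in $L^2$. For the same reason, $\|\phi(Z_t)-\Phi_t\|_{L^2}\to\|\phi-f\|_{L^2(\pi)}$ for bounded Lipschitz $\phi$. Therefore $\omega(\phi)\leq2\|\phi-f\|_{L^2(\pi)}$. Letting $\phi\to f$ gives $\omega(f)=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:nec}]
Take a bounded Lipschitz $h$ with $\|h-f\|_{L^2(\pi)}\leq\varepsilon/4$. Then $\omega(h)\leq\varepsilon/2$, so there is $t_1$ with $\|h(Z_{t_1})-h(Z_t)\|_{L^2}\leq3\varepsilon/4$ for all $t\geq t_1$. Conditioning on $Z_t$ gives $\|h_t-h\|_{L^2(\rho_{v(t)})}\leq3\varepsilon/4$. The claim follows, since $\|h(X+\sqrt vG)-f(X)\|_{L^2}\to\|h-f\|_{L^2(\pi)}$ as $v\to0$.
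\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:poincare}]
Cover $Q$ by finitely many open balls of a radius $r_0<r$ with centers in $Q$, and join the centers by a path in $S^r$. By compactness, the path lies in $S^{r_1}$ for some $r_1\in[r_0,r)$. Hence there is a connected set $U\supset Q$ that is a finite union of open balls of radius $r_1$ with centers in $S$. Chaining the Poincar\'e inequalities of these balls through their overlaps gives
\[
\int_U(h-h_U)^2\,dz\leq C\int_U\|\nabla h\|^2\,dz ,
\]
where $h_U$ is the mean of $h$ over $U$. Fix $r_1<r_2<r'<r$. The balls of radius $r_2-r_1$ around the centers have positive $\pi$-mass, so
\[
c\,v^{-d/2}e^{-r_2^2/(2v)}\leq\rho_v\leq v^{-d/2}\qquad\textnormal{on }U .
\]
Thus, for small $v$,
\[
\int_U(h-h_U)^2\rho_v\,dz\leq Ce^{r_2^2/(2v)}\,\cE_v(h)\leq e^{r'^2/(2v)}\,v\,\cE_v(h).
\]
The Lemma follows with $\delta(v)=4\,\P(X\in Q,\ X+\sqrt vG\notin U)$, which tends to zero because $U$ is open.
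\end{proof}

\section{Proofs for the critical denoising schedule}\label{app:critical}

\begin{proof}[Proof of Theorem \ref{thm:test}]
(i) If $\Tg<\infty$, then $\tau_\infty<\infty$, and the implication from (a) to (b) in Theorem \ref{thm:loc} applies. So let $\Tg=\infty$. For large $n$, set
\[
t_n=\exp(2^n),\qquad v_n=v(t_n),\qquad\eta_n=(\lambda-1)v_n,\qquad m_n=m_f(\lambda v_n).
\]
Additional noise can only increase the estimation error, so $m_f$ is non-decreasing. The hypothesis therefore gives $\sum_n2^nm_n<\infty$, and hence also $\sum_n\sqrt{m_n}<\infty$.

Let $g_n(z)=\E[f(X)\,|\,X+\sqrt{\lambda v_n}\,G=z]$ and $F_n=g_n*\varphi_{\eta_n}$. The convolution is well defined and smooth, since $g_n\in L^2(\rho_{\lambda v_n})$ and $\eta_n<\lambda v_n$. For all $z\in\R^d$ and $c\in\R$, we have $\sqrt{\eta_n}\,\nabla F_n(z)=\E[(g_n(z+\sqrt{\eta_n}G)-c)\,G]$. Bessel's inequality for the orthonormal system $1,G_1,\dots,G_d$ gives
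\[
(F_n(z)-c)^2+\eta_n\|\nabla F_n(z)\|^2\leq\E\big[(g_n(z+\sqrt{\eta_n}G)-c)^2\big].
\]
Let $v\leq v_n$. We take $c=f(x)$ and integrate against $\varphi_v(z-x)\,dz\,\pi(dx)$. Since $\eta_n\leq v+\eta_n\leq\lambda v_n$, we have $\varphi_{v+\eta_n}\leq(\lambda/(\lambda-1))^{d/2}\varphi_{\lambda v_n}$. Therefore
\[
\|F_n(X+\sqrt vG)-f(X)\|_{L^2}^2+\eta_n\,\cE_v(F_n)\leq\Big(\frac\lambda{\lambda-1}\Big)^{d/2}m_n .
\]
So \eqref{eq:suff1} holds with $\varepsilon_n=C\sqrt{m_n}$ and $e_n=Cm_n/v_n$. By \eqref{eq:tau}, $\tau(t_{n+1})-\tau(t_n)\leq2^nv_n$. Thus \eqref{eq:suff2} holds as well, and Lemma \ref{lem:suff} gives $f\in\cM_\alpha$.

\medskip\noindent
(ii) We pass from the gap $\Gamma(v)$ to a Poincar\'e inequality by a standard variance decomposition, compare \cite{CE22}. Let $h$ be bounded and smooth, $\xi=X+\sqrt vG$, and $f=h*\varphi_v$. Then
\[
\Var_\pi(f)=\Cov\big(\E[f(X)|\xi],h(\xi)\big)\leq\sqrt{(1-\Gamma(v))\Var_\pi(f)\Var_{\rho_v}(h)} ,
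\]
so $\Var_\pi(f)\leq(1-\Gamma(v))\Var_{\rho_v}(h)$. With the Gaussian Poincar\'e inequality, we find
\[
\Gamma(v)\Var_{\rho_v}(h)\leq\Var_{\rho_v}(h)-\Var_\pi(f)=\E\big[\Var(h(\xi)|X)\big]\leq v\,\cE_v(h).
\]
By \eqref{eq:energy}, the integral of $\Gamma(v(t))\Var_{\rho_{v(t)}}(h_t)$ against $dt/t$ is finite. The hypothesis forces $\liminf_t\Var_{\rho_{v(t)}}(h_t)=0$, and Lemma \ref{lem:energy} concludes.
\end{proof}

For the gasket we use two classical facts, see \cite[Chapter 3]{Kig01}. The gasket is the union of $3^n$ cells of side $2^{-n}$. For a function $g$ on their corners, set
\[
\mathcal Q_n(g)=(5/3)^n\sum_{x\sim y}(g(x)-g(y))^2 ,
\]
where $x\sim y$ means that $x$ and $y$ are corners of a common cell.
\begin{enumerate}
\item[(G1)] We have $(\max g-\min g)^2\leq C\,\mathcal Q_n(g)$, with $C$ independent of $n$.
\item[(G2)] Piecewise harmonic functions are dense among the continuous functions. For such a function $f$, the sequence $\mathcal Q_n(f)$ is bounded, and for large $n$ the extrema of $f$ on each cell are attained at its corners.
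\end{enumerate}
The comparison of these energies with non-local ones goes back to \cite{Jon96}. We prove the version that we need.

\begin{proof}[Proof of Corollary \ref{cor:fractal}]
By Theorem \ref{thm:test} and Lemma \ref{lem:basic}(i), it suffices to show for small $v$ that $\Gamma(v)\geq cv^\beta$, and that $m_f(v)\leq C_fv^\beta$ for a dense set of $f\in L^2(\pi)$. For the gasket, set $D=\log3/\log2$. In both cases, balls of radius $r\leq1$ centered in $S$ have mass of order $r^D$.

\medskip\noindent
\emph{A kernel estimate.} Writing the posterior variance with two independent posterior samples, we have
\[
m_f(v)=\frac12\iint(f(x)-f(y))^2\,k_v(x,y)\,\pi(dx)\pi(dy),\qquad
k_v(x,y)=\int\frac{\varphi_v(z-x)\varphi_v(z-y)}{\rho_v(z)}\,dz .
\]
The upper bound on the mass of balls gives $\rho_v\leq Cv^{(D-d)/2}$. Keeping only the ball of radius $\sqrt v$ around $x\in S$ gives $\rho_v(z)\geq cv^{(D-d)/2}e^{-3\|z-x\|^2/(4v)}$. We insert into $k_v$ the first bound, and then the geometric mean of the second bound for $x$ and for $y$. For $x,y\in S$ this yields
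\begin{align}\label{eq:kernel}
c\,v^{-D/2}e^{-\|x-y\|^2/(4v)}\leq k_v(x,y)\leq C\,v^{-D/2}e^{-\|x-y\|^2/(16v)} .
\end{align}

\noindent
\emph{The lower bound on $\Gamma$.} Split $S$ into $N\asymp v^{-D/2}$ cells of mass $1/N$ and diameter $O(\sqrt v)$. For the curve, we take the images of $N$ equal intervals and set $R=N$. For the gasket, we take $N=3^n$ with $4^{-n}\asymp v$ and set $R=(5/3)^n$. In both cases $RN\asymp v^{-\beta}$. Let $f_A$ be the mean of $f$ over a cell $A$, and let
\[
J(f)=\sum_{A\cap A'\neq\emptyset}\int_A\int_{A'}(f(x)-f(y))^2\,\pi(dx)\pi(dy),
\]
where $A=A'$ is allowed. By \eqref{eq:kernel}, $m_f(v)\geq cNJ(f)$. Moreover,
\[
\max_{A,A'}(f_A-f_{A'})^2\leq CR\sum_{A\cap A'\neq\emptyset}(f_A-f_{A'})^2\leq CRN^2J(f).
\]
For the curve, the first inequality is Cauchy--Schwarz. For the gasket, it follows from (G1), applied to a function that assigns to each corner the mean over one cell containing it. The second inequality is Jensen's. Since $\sum_A\int_A(f-f_A)^2d\pi\leq NJ(f)$, we obtain
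\[
\Var_\pi(f)\leq CRN^2J(f)\leq Cv^{-\beta}m_f(v).
\]

\noindent
\emph{The upper bound on $m_f$.} Summing \eqref{eq:kernel} over dyadic annuli, we see that $m_f(v)\leq C_fv^\beta$ follows from
\begin{align}\label{eq:besov}
\iint_{\|x-y\|\leq r}(f(x)-f(y))^2\,\pi(dx)\pi(dy)\leq C_f\,r^{D+2\beta}\qquad\textnormal{for all }r>0 .
\end{align}
It suffices to check \eqref{eq:besov} for small $r$. For the curve, let $f\circ\zeta$ be Lipschitz. Then $|f(x)-f(y)|\leq C_f\|x-y\|^D$, which gives \eqref{eq:besov}. For the gasket, let $f$ be piecewise harmonic. Two points at distance at most $2^{-n-1}$ lie in intersecting cells of level $n$, and each cell meets at most three others. By (G2), the left hand side of \eqref{eq:besov} at $r=2^{-n-1}$ is thus at most
\[
C\,9^{-n}(3/5)^n\mathcal Q_n(f)\leq C_f\,15^{-n}.
\]
Since $2^{D+2\beta}=15$, this gives \eqref{eq:besov}. Both classes of functions are dense in $L^2(\pi)$.
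\end{proof}

\section{Basic properties of the Markovian projection}\label{app:basic}
The drift of \eqref{eq:Z} is smooth. It also grows at most linearly, locally uniformly in time. Indeed, choose $R$ with $\P(\|X\|\leq R)\geq1/2$. Jensen's inequality, applied twice under the posterior, gives
\begin{align*}
v^2\|s_v(z)\|^2&\leq\E\big[\|X-z\|^2\,\big|\,X+\sqrt vG=z\big]\\
&\leq-2v\log\E\,e^{-\|X-z\|^2/(2v)}\leq(\|z\|+R)^2+2v\log2 .
\end{align*}
Hence \eqref{eq:proj} and \eqref{eq:Z} have unique non-exploding solutions from every initial law, and these are Markov processes. By \cite[Corollary 3.7]{BS13}, an It\^o process with integrable drift and constant diffusion coefficient has the marginals of some weak solution of the SDE in which the drift is replaced by its conditional expectation given the current state. We apply this to $Y^\alpha$, whose drift is $\alpha'(t)X$, as in \cite[Appendix C]{Kel26}. By uniqueness, $Z_t\sim\rho_{v(t)}$ for all $t$.

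\begin{proof}[Proof of Lemma \ref{lem:basic}]
(i) If $Z_t$ converges in probability, then $\omega$ vanishes on bounded Lipschitz functions, and hence everywhere. Conversely, if $\omega=0$, then the arctangent of each coordinate of $Z_t$ converges in $L^2$. Since the law of $Z_t$ converges weakly to $\pi$, it follows that $Z_t$ converges in probability to some $\widehat X\sim\pi$. This limit is tail measurable. By the Markov property,
\[
\P(\widehat X\in\cdot\,|\widehat Y^\alpha_t)=\P\big(\widehat X\in\cdot\,\big|(\widehat Y^\alpha_r)_{r\leq t}\big),
\]
which gives (L2). L\'evy's upward Theorem, applied to a countable convergence determining class of functions, gives (L1).

(ii) Let $A$ be a tail event, and let $A'$ be an event of positive probability determined by $(Z_r)_{r\leq t_1}$. Let $\nu$ be the law of $Z_{t_1}$ given $A'$. By the Markov property, $|\P(A|A')-\P(A)|\leq\TV(\nu_t,\rho_{v(t)})$ for all $t>t_1$, and the right hand side tends to zero. So $A$ is independent of the whole path, and hence of itself. Any random variable fulfilling (L1) is tail measurable, and therefore constant.

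(iii) Suppose that $\nu_t\to\pi$ weakly for all $t_1$ and $\nu$. Let $\phi\geq1$ be bounded and Lipschitz, and take $\nu\propto\phi\,\rho_{v(t_1)}$. Then $\E[\phi(Z_{t_1})\phi(Z_t)]\to\E[\phi(Z_{t_1})]\int\phi\,d\pi$. Letting $t_1\to\Tg$ gives $\omega(\phi)^2\geq2\Var_\pi(\phi)$. Both sides are unchanged by adding constants and are continuous on $L^2(\pi)$. So the inequality holds on all of $L^2(\pi)$, and $\cM_\alpha$ contains only constants.
\end{proof}

\end{document}
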